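# THE PRICE OF CONTENT ISOLATION: AN EXACT ANALYSIS OF A CONTENT–STYLE TRAINING OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Content–style models for domain generalization are justified by identifiability theorems, but they are trained by minimizing a classification loss plus $\kappa$ times a variational auto-encoder loss. We ask which predictor the global minimizers compute when the networks are unrestricted. For a fixed model with sufficient variability, we show that they converge to the invariant predictor as $\kappa\to\infty$, without an invertible decoder or known latent dimensions. We then determine how large $\kappa$ must be. For a Gaussian model with $n$ style factors, arbitrary injective mixing, and $n^{1+\eta}\le m\le e^{o(n)}$ domains, some choice of domains isolates the content if and only if $\kappa\log m/n\to\infty$. Thus $n+1$ domains identify the predictor, but the objective benefits only from the logarithm of their number. For random domains we compute the limiting predictor exactly. Greater variability improves it up to a channel-capacity threshold, beyond which it jumps to the solution of empirical risk minimization.

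## 1 INTRODUCTION

A classifier that relies on a feature such as color can fail when the relation between color and label changes. Domain generalization (DG) seeks to prevent this by training on several domains. A common approach separates latent *content*, whose law given the label is stable, from *style*, whose law is not.

The paper *Domain Generalization via Content Factors Isolation: A Two-Level Latent Variable Modeling Approach*, which we call CFI, lets style depend on both label and domain. Its identifiability theorem concerns invertible models that fit the data exactly. Its algorithm adds a classification loss to a variational auto-encoder (VAE) loss and uses an encoder that sees neither label nor domain. Since style predicts the label, the first loss rewards moving style into the content code. Identifiability suggests that the second loss penalizes this move, but does not say by how much. We compute that penalty and the resulting predictor.

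**Contributions.**

- *A guarantee for unrestricted networks:* In the general noise-free model, sufficient variability and a growing weight yield the invariant predictor (Theorem 1).
- *An exact solution:* In a high-dimensional Gaussian instance, all near-minimizers compute one explicit mixture of content and style (Theorem 2).
- *A matching bound for all choices of domains:* Moving a typical style direction into the content costs at most about $\log m/n$ nats on average. The constant is sharp (Theorem 3 and Corollary 1).

## 2 PROBLEM FORMULATION

**Formal setup.** Let $P$ be the training law of a label $y$ with $K$ values, a domain $e\in\{1,\dots,m\}$, and an observation $x$. A *learner* consists of:

- an encoder $q(du,dv\mid x)$, producing a content code $u$ and a style code $v$;
- priors $p(du\mid y)$ and $p(dv\mid y,e)$;
- a decoder $p(dx\mid u,v)$ and a classifier $\hat p(y\mid u)$.

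These are arbitrary Markov kernels on standard Borel spaces. Unless stated otherwise, expectations and information quantities refer to $Q=P\otimes q$. Logarithms are natural.

**Training objective.** Define
$$\mathcal D=\mathrm{KL}\big(Q\,\big\|\,P(y,e)\,p(du|y)\,p(dv|y,e)\,p(dx|u,v)\big),$$
$$J=\mathcal L_{\rm cls}+\kappa\mathcal D,\qquad \mathcal L_{\rm cls}=-\mathbb E\log\hat p(y|u),\qquad J^*=\inf_{\text{learners}}J. \tag{1}$$

*Justification.* When densities exist, $\mathcal D$ equals $\mathbb E\log P(x|y,e)$ minus the evidence lower bound (ELBO) in CFI's Eq. 10. CFI weights the VAE loss by $\alpha$ and its KL term by $\beta$. For a Gaussian decoder, $\beta$ can be absorbed into the variance, leaving $\kappa=\alpha\beta$. We allow the variance to be optimized, including its zero limit. CFI's high-level variables and flows parametrize the priors, so they are covered.

## 3 THE DATA GENERATION MODEL

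### 3.1 MODEL DEFINITION

We use CFI's model without observation noise. Every pair $(y,e)$ has positive probability. Given the pair, $z_c$ and $z_s$ are independent. The content $z_c$ has a positive density depending only on $y$. The style has density proportional to $\exp(\boldsymbol\lambda_{y,e}\cdot T(z_s))$ with respect to a fixed base measure, where $T$ is finite-dimensional. Finally, $x=g(z_c,z_s)$ with $g$ injective and Borel.

*Sufficient variability* means that the differences $\boldsymbol\lambda_{y,e}-\boldsymbol\lambda_{y,e'}$ span the parameter space.

### 3.2 GAUSSIAN INSTANCE

Let $y\in\{\pm1\}$ and $e$ be independent and uniform. Fix $b,r>0$. The content consists of a coordinate $c$ and any number of independent standard normal coordinates, and the style is $s\in\mathbb R^n$:
$$c=by+\xi_0,\qquad s=\nu_e+ry\,\theta+\xi,\qquad(\xi_0,\xi)\sim\mathcal N(0,I_{n+1}). \tag{2}$$
The vectors $\nu_e$ describe the domains, and the unit vector $\theta$ is the *shortcut direction*. Put $t=\theta\cdot(s-\nu_e)$, so that $(c,t)\mid y\sim\mathcal N(y(b,r),I_2)$. Write $\hat p(y|u)=1/(1+e^{-2yf(u)})$.

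*Justification.* This is an equal-variance version of the model of Rosenfeld et al. (2021). Here $T(s)=s$, and sufficient variability holds for any $m\ge n+1$ domains in general position.

## 4 CONTENT ISOLATION

### 4.1 ISOLATION DEFINITION

**Definition 1** *[**Near-minimizer.**] Along a sequence of problems, a near-minimizer is a sequence of learners with $J-J^*\to0$.*

**Definition 2** *[**Angle.**] For $\phi\in[0,\pi/2]$, let $a(\phi)=b\cos\phi+r\sin\phi$. In the Gaussian instance, a sequence of learners has angle $\phi$ if*
$$f(u)-a(\phi)\,(c\cos\phi+t\sin\phi)\to0\quad\text{in probability}.$$
*It **isolates the content** if its angle is $0$.*

Angle $0$ gives the invariant predictor $bc$. Angle $\phi_{\rm erm}=\arctan(r/b)$ gives $bc+rt$, the best rule on the training domains, which we call the empirical risk minimization (ERM) solution.

The angle also determines test error. Replacing $r$ by a fixed $r'\in\mathbb R$ changes the law by a density with bounded second moment, so convergence in probability is preserved. The average error on these new domains therefore tends to
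$$\Phi(-b\cos\phi-r'\sin\phi), \tag{3}$$
where $\Phi$ is the standard normal distribution function.

### 4.2 THE LIMITING PROBLEM

For $N\sim\mathcal N(0,1)$, let $\ell(a)=\mathbb E\log(1+e^{-2a(a+N)})=H(y\mid ay+N)$. Define
$$F(\omega)=\min_{0\le\phi\le\pi/2}\big\{\ell(a(\phi))+\omega\sin^2\phi\big\}. \tag{4}$$
The minimizer $\phi(\omega)$ is unique (Lemma 2). It decreases from $\phi_{\rm erm}$ to $0$ and is positive for finite $\omega$. Set $\phi(\infty)=0$ and $F(\infty)=\ell(b)$.

### 4.3 ISOLATION RESULTS

**Theorem 1** *Fix a model from § 3.1 with sufficient variability, and let $\kappa\to\infty$. Every near-minimizer satisfies $\hat p(\cdot|u)-P(y=\cdot\,|z_c)\to0$ in probability, under any law of $x$ that is absolutely continuous with respect to the training law.*

*Justification.* With unrestricted codes, the VAE loss is also minimized by putting everything into $v$. The classification loss rules this out. It replaces the assumptions of invertibility and known dimensions on the learned model. CFI's additional domain variability assumption is not needed.

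**Theorem 2** *In the Gaussian instance, let $n,m\to\infty$. Draw the $\nu_e$ independently from $\mathcal N(0,\tau^2I_n)$, independently of $\theta$. Put $\mathcal I=\frac n2\log(1+\tau^2)$ and fix $\eta\in(0,1)$. The following hold on events of probability tending to one.*

i. *[**Overlapping domains**] Suppose $\tau\to0$ and $\kappa\tau^2/2\to\omega\in[0,\infty]$. Suppose also that either*

   *(a) $\mathcal I\le(1-\eta)\log m$ and $\log(1/\tau)=o(\log m)$, or*

   *(b) $e^{2\mathcal I}=o(m\tau^2)$.*

   *Then $J^*\to F(\omega)$, and every near-minimizer has angle $\phi(\omega)$.*

ii. *[**Separated domains**] Suppose $\tau=O(1)$, $\mathcal I\ge(1+\eta)\log m$, and $\kappa\le e^{o(\mathcal I)}$. Then every near-minimizer has angle $\phi_{\rm erm}$.*

Call a sequence of sets of directions *large* if their uniform measure on the sphere tends to one.

**Theorem 3** *In the Gaussian instance, let $n\to\infty$, $m\ge2$, and $\log m=o(n)$. Let the $\nu_e$ be arbitrary, and suppose $\kappa\log m/n\to\omega<\infty$.*

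i. *Every large sequence of sets contains directions for which $\limsup J^*\le F(\omega)$. For these directions, no near-minimizer isolates the content.*

ii. *If $\omega=0$, there is a large sequence of sets on which every near-minimizer has angle $\phi_{\rm erm}$.*

**Corollary 1** *Let $n^{1+\eta}\le m\le e^{o(n)}$ for a fixed $\eta>0$. The domains can be chosen so that every near-minimizer isolates the content, for all directions in a large sequence of sets, if and only if*
$$\kappa\log m/n\to\infty .$$
*If also $\log m/\log n\to\infty$, the bound $F(\omega)$ in Theorem 3 cannot be lowered.*

*Justification.* A small VAE loss splits the label's log-likelihood ratio into two nearly independent summands, one for each code. Cramér's theorem forces both to be Gaussian in the limit, which reduces the search over all networks to one angle. The resistance to changing that angle comes from the domain index, which carries at most $\log m$ nats across $n$ directions. Proofs are in the Appendix.

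## 5 THE OPTIMAL LEARNER

Let $s_\perp$ be the projection of $s$ onto $\theta^\perp$. Define
$$h(s_\perp)=\mathbb E[\theta\cdot\nu_e\mid s_\perp],\qquad V=\mathbb E\big(\theta\cdot\nu_e-h(s_\perp)\big)^2,\qquad a_0=\sqrt{b^2+r^2}.$$

**Proposition 1** *For every $\phi\in[0,\pi/2]$,*
$$J^*\le\ell(a(\phi))+\tfrac12\kappa V\sin^2\phi+2a_0\sqrt V .$$

*Proof.* Use the invertible encoder
$$u=c\cos\phi+(\theta\cdot s-h(s_\perp))\sin\phi,\qquad v=(-c\sin\phi+\theta\cdot s\cos\phi,\ s_\perp),$$
and let the decoder be its inverse. Append the other content coordinates to $u$, with their true prior.

Given $(y,e)$, the code $v$ is Gaussian with identity covariance. Take that law as its prior. Given $(y,e,v)$, the code $u$ is normal with variance one and mean $ya(\phi)+(\theta\cdot\nu_e-h)\sin\phi$. The prior $\mathcal N(ya(\phi),1)$ therefore gives $\mathcal D=\frac12V\sin^2\phi$. Finally, take $f(u)=a(\phi)u$ and use that the loss is 2-Lipschitz in $f$. ∎

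**Remark 1** This learner has the correct dimensions and factorized Gaussian priors. Theorems 2 and 3 hold in any smaller class that attains its objective values arbitrarily closely.

Gaussian decoders with small positive variance suffice when $g$ is a bi-Lipschitz diffeomorphism of Euclidean space. Apply the same encoder to $x+\sigma\varepsilon$, with $\varepsilon$ standard normal, and decode with variance $\sigma^2$. The Gaussian kernels cancel, giving $\mathcal D=\mathbb E\log[P(x|y,e)/\tilde p(x+\sigma\varepsilon|y,e)]$, where $\tilde p$ is the noise-free learner's density. Dominated convergence applies to both losses as $\sigma\to0$.

## 6 EXAMPLES

**More variability can hurt.** Let $\log n\ll\log m\ll n$, let $\kappa\log m/n\to\omega<\infty$, and set $\mathcal I=\varrho\log m$. For $\varrho<1$ the angle is $\phi(\varrho\omega)$, which improves as the domains spread out. For $\varrho>1$ it is $\phi_{\rm erm}$.

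Take $b=1$, $r=2$, and $r'=-2$. For large $\omega$, the test error (3) jumps at $\varrho=1$ from about 16% to about 91%. Sufficient variability holds on both sides.

**What the decoder contributes.** Replace $\mathcal D$ by the alignment penalty $I(u;e|y)$. In Theorem 2(i), take $\tau^{-2}\ll\kappa\ll\tau^{-4}$, so that objective (1) isolates the content. Let $u=(c,S)$, where $S$ is a random sign with $\mathbb E[S|x]=\sin(\pi\theta\cdot s/(2r))$. Then
$$\mathbb E[S|y,e]=y\,e^{-\pi^2/(8r^2)}\cos\big(\pi\theta\cdot\nu_e/(2r)\big).$$
Hence $I(u;e|y)=O(\tau^4)$, while $H(y|u)$ stays below $\ell(b)$ by a constant. By Lemma 3, near-minimizers of the alignment objective do not isolate the content.

## 7 RELATED WORKS

Identifiability from auxiliary variables (Khemakhem et al., 2020) underlies the content–style results of Kong et al. (2022), Li et al. (2023), and CFI. Later work allows unknown dimensions (Shrestha & Fu, 2025) or dependence between the blocks (Timilsina et al., 2026). These results do not determine the predictor selected by a weighted supervised objective.

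The closest work is Rosenfeld et al. (2021). For nonlinear invariant risk minimization, they construct a predictor with a small penalty that resembles the invariant one in training and reverts to ERM on distant domains. For objective (1), we determine all near-minimizers and prove matching positive and negative results. Guarantees with few domains (Chen et al., 2022) use linear mixing. Johansson et al. (2019) explain why poor overlap undermines invariant representations, and Yacoby et al. (2020) study undesirable optima of the ELBO.

Our proofs borrow information decompositions of the ELBO (Alemi et al., 2018), the small-variance limit of VAEs (Dai & Wipf, 2019), soft covering (Wyner, 1975; Cuff, 2013), and threshold decoding (Shannon, 1957). The jump in estimation error at capacity is known for random codes (Merhav et al., 2010).

## 8 DISCUSSION

**Limitations:** The results concern population optima and noise-free observations. Theorems 2 and 3 are asymptotic and treat two classes with Gaussian mean shifts. We do not establish the same rate for other exponential families. Restricted architectures or early stopping may also avoid the learner of § 5.

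**Conclusion:** CFI's objective can recover the invariant predictor without structural restrictions on the networks. In the Gaussian instance, this requires $\alpha\beta\gg n/\log m$. At any fixed weight, subexponentially many domains leave it at the ERM solution for most shortcut directions, however the domains are chosen.

## REFERENCES

- Alemi et al. Fixing a broken ELBO. ICML, 2018.
- Chen, Rosenfeld, Sellke, Ma, Risteski. Iterative feature matching. NeurIPS, 2022.
- Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. Math. Z., 1936.
- Cuff. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.
- Dai, Wipf. Diagnosing and enhancing VAE models. ICLR, 2019.
- Guo, Shamai, Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
- Johansson, Sontag, Ranganath. Support and invertibility in domain-invariant representations. AISTATS, 2019.
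- Khemakhem et al. Variational autoencoders and nonlinear ICA. AISTATS, 2020.
- Kong et al. Partial identifiability for domain adaptation. ICML, 2022; arXiv:2306.06510.
- Li et al. Subspace identification for multi-source domain adaptation. NeurIPS, 2023.
- Merhav, Guo, Shamai. Statistical physics of signal estimation in Gaussian noise. IEEE Trans. Inf. Theory, 2010.
- Nguyen, Wainwright, Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inf. Theory, 2010.
- Rosenfeld, Ravikumar, Risteski. The risks of invariant risk minimization. ICLR, 2021.
- Shannon. Certain results in coding theory for noisy channels. Information and Control, 1957.
- Shrestha, Fu. Content-style learning from unaligned domains. ICLR, 2025.
- Timilsina, Nguyen, Shrestha, Fu. Content-style identification via differential independence. arXiv:2605.17827, 2026.
- Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.
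- Yacoby, Pan, Doshi-Velez. Failure modes of variational autoencoders and their effects on downstream tasks. arXiv:2007.07124, 2020.

# Appendix

## A PRELIMINARIES

Besides Pinsker's inequality and data processing, we use three published facts.

- **Cramér (1936).** If a sum of two independent real random variables is normal, each is normal, possibly degenerate.
- **I-MMSE (Guo et al., 2005).** For square-integrable $X$ and independent standard normal $N$, the derivative of $I(X;\sqrt\zeta X+N)$ in $\zeta$ is half the minimum mean-square error of estimating $X$. That error is nonincreasing in $\zeta$.
- **Variational bound (Nguyen et al., 2010).** For bounded $k$, $\mathrm{KL}(\mu\|\mu')\ge\mathbb E_\mu k-\mathbb E_{\mu'}(e^k-1)$.

**Lemma 1** *Each of $I(u;e|y)$, $I(e;x|v,y)$, and $I(u;v|y)+I(y;x|u,v)$ is at most $\mathcal D$.*

*Proof.* Apply the chain rule to $\mathcal D$ in the order $v,u,x$, and minimize over the priors and decoder. This gives
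$$\mathcal D\ge I(u;v,e|y)+I(y,e;x|u,v)=I(u;v|y)+I(y;x|u,v)+I(e;u,x|v,y).$$
All three bounds follow. ∎

**Lemma 2** *For finite $\omega$, the minimizer in (4) is unique and positive, and $F(\omega)<\ell(b)$. The minimizer is nonincreasing in $\omega$, equals $\phi_{\rm erm}$ at $0$, and tends to $0$ at infinity.*

*Proof.* By I-MMSE, $\ell$ is a convex function of $a^2$ with negative derivative. With $\zeta=\sin^2\phi$,
$$a^2=b^2(1-\zeta)+r^2\zeta+2br\sqrt{\zeta(1-\zeta)}$$
is strictly concave, with infinite slope at zero. The objective is therefore strictly convex in $\zeta$, with slope $-\infty$ at zero. Its derivative increases with $\omega$, which gives monotonicity. At $\omega=0$ the minimizer maximizes $a$. Finally, $\omega\sin^2\phi(\omega)\le\log2$. ∎

**Lemma 3** *In the Gaussian instance, $\mathcal L_{\rm cls}\ge\ell(a_0)$. If $\mathcal L_{\rm cls}\to\ell(a_0)$, the angle is $\phi_{\rm erm}$. If the angle is $0$, then $\liminf\mathcal L_{\rm cls}\ge\ell(b)$.*

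*Proof.* Suppose $y$ has log-odds $2A$ given a $\sigma$-field $\mathcal F$ that determines $u$. Pinsker's inequality gives
$$\mathcal L_{\rm cls}-H(y|\mathcal F)\ge\tfrac12\mathbb E(\tanh f-\tanh A)^2. \tag{5}$$
If the left side tends to zero and $A$ is tight, then $f-A\to0$ in probability. Take $\mathcal F=\sigma(x,e,u)$, for which $A=bc+rt$. The last claim is Fatou's lemma. ∎

## B PROOF OF THEOREM 1

The true model has $\mathcal D=0$ and loss $H(y|z_c)$. A near-minimizer therefore has $\mathcal D\to0$ and $\limsup\mathcal L_{\rm cls}\le H(y|z_c)$.

**[Step 1.] The style code determines $T$.** Call a function of $x$ *readable* if it can be approximated in probability by functions of $v$ along the sequence. The class-conditional laws of $x$ are fixed and equivalent, and the encoder is shared. Readability is thus the same under every class.

By Lemma 1 and Pinsker's inequality, $P(e=\cdot\mid x,y=y')$ is readable for each $y'$. Its log-ratios equal $(\boldsymbol\lambda_{y',e}-\boldsymbol\lambda_{y',e'})\cdot T$ plus constants. Sufficient variability makes $T$ a continuous function of these posteriors, so $T$ is readable.

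**[Step 2.] The content code decouples from $T$.** For bounded continuous $R$, the function $R(T)$ is readable with bounded approximants. Since $I(u;v|y)\to0$,
$$\sup_{|\psi|\le1}\big|\mathrm{Cov}(\psi(u),R(T)\mid y)\big|\to0. \tag{6}$$
By density in $L^1$, this extends to every integrable $R(T)$.

Fix one training style law. Its density relative to the pooled style law of class $y$ is a function $R_y(T)$ with conditional mean one. Reweight $Q$ by $R_y(T)$ to obtain $Q'$. Under $Q'$, the style is independent of $(y,z_c)$, whose law is unchanged. By (6), the laws of $(y,u)$ under $Q$ and $Q'$ differ by $o(1)$ in total variation.

**[Step 3.] The classifier converges.** For $\varepsilon\in(0,1)$, the classifier $\hat p_\varepsilon=(1-\varepsilon)\hat p+\varepsilon/K$ has bounded loss. Its loss under $Q'$ is therefore at most $H(y|z_c)-\log(1-\varepsilon)+o(1)$. Under $Q'$, the posterior of $y$ given $(x,u)$ is $P(y|z_c)$. Hence
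$$\limsup\mathbb E_{Q'}\mathrm{KL}\big(P(\cdot|z_c)\,\|\,\hat p_\varepsilon(\cdot|u)\big)\le-\log(1-\varepsilon).$$
Apply Pinsker's inequality and let $\varepsilon\to0$. The law of $x$ under $Q'$ is equivalent to the training law, which completes the proof. ∎

## C PROOF OF THEOREM 2

### C.1 RANDOM DOMAINS

Let $\gamma$ and $\bar\gamma$ be the densities of $\mathcal N(0,I_n)$ and $\mathcal N(0,(1+\tau^2)I_n)$. For $\nu\sim\mathcal N(0,\tau^2I_n)$ and $w=\nu+\xi$, put $\imath=\log[\gamma(w-\nu)/\bar\gamma(w)]$. Then
$$\imath-\mathcal I=\tfrac12\big(|w|^2/(1+\tau^2)-|\xi|^2\big).$$
This is a sum of $n$ independent terms $\sigma N_1N_2$, where $\sigma^2=\tau^2/(1+\tau^2)$ and $N_1,N_2$ are independent standard normals. For $|\zeta|\le1$, Bernoulli's inequality gives
$$\mathbb Ee^{\zeta(\imath-\mathcal I)}=(1-\zeta^2\sigma^2)^{-n/2}\le e^{\zeta^2\mathcal I}. \tag{7}$$

Put $G(\nu)=\theta\cdot\nu/\tau$ and $G_e=G(\nu_e)$. For $\chi\in\{1,G\}$, define $\hat\gamma_\chi(w)=m^{-1}\sum_e\chi(\nu_e)\gamma(w-\nu_e)$. Its expectation over the domains is $\bar\gamma_\chi$, where
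$$\bar\gamma_1=\bar\gamma,\qquad\bar\gamma_G(w)=\frac{\tau\,\theta\cdot w}{1+\tau^2}\,\bar\gamma(w).$$

**Lemma 4** *Under (a) or (b), $\mathbb E\|\hat\gamma_\chi-\bar\gamma_\chi\|_1=o(\tau)$.*

*Proof.* Split each summand according to whether $\imath>M$. Bound the first part by its mean absolute value and the second by its variance. Since $\mathbb E\chi^2=1$, Cauchy–Schwarz gives
$$\mathbb E\|\hat\gamma_\chi-\bar\gamma_\chi\|_1\le2\,\mathbb P(\imath>M)^{1/2}+\big(m^{-1}\mathbb E[\chi^2e^{\imath}\mathbf 1_{\imath\le M}]\big)^{1/2}.$$
Under (a), take $M=(1-\eta/2)\log m$ and use (7) with $\zeta=\eta/4$. The bound is at most $2m^{-\eta^2/32}+m^{-\eta/4}=o(\tau)$. Under (b), take $M=\infty$. Gaussian integration gives $\mathbb E[\chi^2e^{\imath}]\le(1+2\tau^2)e^{2\mathcal I}$. ∎

### C.2 OVERLAPPING DOMAINS

Lemma 4 and the law of large numbers give events of probability tending to one on which
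$$\|\hat\gamma_\chi-\bar\gamma_\chi\|_1=o(\tau),\qquad m^{-1}\sum_eG_e^2\to1,\qquad m^{-1}\sum_e\exp|G_e|=O(1). \tag{8}$$
Fix domains satisfying (8). Then $V\le(1+o(1))\tau^2$, so Proposition 1 gives $\limsup J^*\le F(\omega)$.

For $\omega=0$, Lemma 3 finishes the proof. Otherwise $\kappa\to\infty$, so every near-minimizer has $\mathcal D\to0$. It suffices to prove the conclusions along a further subsequence of any subsequence.

**[Step 1.] Splitting the likelihood ratio.** Let $Q_y$ be the law of $(x,u,v)$ given $y$, with marginals $Q_y^u$ and $Q_y^v$. Define
$$A(u)=\tfrac12\log\frac{dQ_+^u}{dQ_-^u},\qquad B(v)=\tfrac12\log\frac{dQ_+^v}{dQ_-^v}.$$
Data processing for the $\chi^2$ divergence, starting from $(e,x)$, gives $\mathbb E_{Q_y}e^{\pm2A}\le e^{4a_0^2}$. The same holds for $B$, so both are tight.

We compare $Q_y$ with two other laws.

- Let $M_y=Q_y^u(du)\,Q_y^v(dv)\,Q(dx|u,v)$. The average of $\mathrm{KL}(Q_y\|M_y)$ is $I(u;v|y)+I(y;x|u,v)$, which tends to zero by Lemma 1. Also $dM_+/dM_-=e^{2(A+B)}$.
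- Let $\bar Q_y$ use the same content law and encoder, but give $w=s-ry\theta$ the density $\bar\gamma$. By (8), $\|Q_y-\bar Q_y\|_1\to0$. Also $d\bar Q_+/d\bar Q_-=e^{2L}$, where $L=bc+r\theta\cdot s/(1+\tau^2)$.

The difference $\bar Q_+-\bar Q_-$ has density $\tanh L$ relative to $\bar Q_++\bar Q_-$, and similarly for $M_\pm$. Therefore
$$\int|\tanh L-\tanh(A+B)|\,d(\bar Q_++\bar Q_-)\le2\sum_y\|\bar Q_y-M_y\|_1\to0.$$
Since $\theta\cdot s=t+\tau G_e$, it follows that $A+B-(bc+rt)\to0$ in probability under each class.

**[Step 2.] Gaussian limits.** Pass to a subsequence on which $(A,B,c,t)$ converges in law under each class, and keep the same letters for the limits. In the limit, $A$ and $B$ are independent, because they are independent under $M_y$. Their sum $bc+rt$ is normal, so $A$ is normal by Cramér's theorem.

The identity $\mathrm{Law}_-(A)=e^{-2A}\,\mathrm{Law}_+(A)$ passes to the limit by testing against compactly supported continuous functions. It forces $A\mid y\sim\mathcal N(ya^2,a^2)$ for some $a\ge0$. Thus $H(y|u)\to\ell(a)$. Since $\limsup J\le\ell(b)$, we have $a\ge b$.

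Let $\rho_y^c$ and $\rho_y^t$ be the correlations of $A$ with $c$ and $t$ in the limit law for class $y$. Independence gives $\mathrm{Cov}(A,A+B)=a^2$. Together with Bessel's inequality, this yields
$$a=b\rho_y^c+r\rho_y^t,\qquad(\rho_y^c)^2+(\rho_y^t)^2\le1. \tag{9}$$

**[Step 3.] The cost of correlation with style.** Return to finite $n$ and condition on $y$. Let $\psi(u)$ be $A(u)$ clipped to a fixed interval and then centered. Its conditional mean $\bar\psi(w)$ given $(w,e)$ does not depend on $e$, because the encoder sees only $x$. By (8),
$$\mathbb E[\psi G_e]=\int\bar\psi\,\hat\gamma_G=\tau\int\bar\psi(w)\,(\theta\cdot w)\,\bar\gamma(w)\,dw+o(\tau)=\tau\,\mathrm{Cov}(\psi,t)+o(\tau).$$
The last equality replaces $\bar\gamma$ by $\hat\gamma_1$. Cauchy–Schwarz permits this, since $\theta\cdot w$ has bounded second moment under both.

Apply the variational bound to the joint and product laws of $(u,e)$, with $k=\zeta\tau\psi G_e$ for a fixed real $\zeta$. By (8), the Taylor remainder after second order is $O(\tau^3)$. The mutual information of $u$ and $e$ within the class is thus at least
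$$\tau^2\big[\zeta\,\mathrm{Cov}(\psi,t)-\tfrac12\zeta^2\,\mathrm{Var}\,\psi+o(1)\big].$$
Take the limit, optimize $\zeta$, and remove the clipping. Averaging over classes and using Lemma 1 gives
$$\liminf\frac{2\mathcal D}{\tau^2}\ge\frac12\sum_y(\rho_y^t)^2 .$$

**[Step 4.] The equality case.** By (9), $a\le a(\arcsin|\rho_y^t|)$. With the convention $\infty\cdot0=0$,
$$\liminf\big[H(y|u)+\kappa\mathcal D\big]\ge\frac12\sum_y\big[\ell(a)+\omega(\rho_y^t)^2\big]\ge F(\omega).$$
Since $\mathcal L_{\rm cls}\ge H(y|u)$ and $\limsup J\le F(\omega)$, equality holds throughout. Hence $J^*\to F(\omega)$ and $\mathcal L_{\rm cls}-H(y|u)\to0$.

Write $\phi=\phi(\omega)$. Uniqueness of the minimizer and (9) give $a=a(\phi)$ and $(\rho_y^c,\rho_y^t)=(\cos\phi,\sin\phi)$. Bessel's inequality is then an equality, and the means agree. So $A=a(\phi)(c\cos\phi+t\sin\phi)$ almost surely in the limit. Finally, (5) with $\mathcal F=\sigma(u)$ gives $f-A\to0$ in probability. ∎

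### C.3 SEPARATED DOMAINS

Work in $\theta^\perp$, where the mean of $\imath$ is $\mathcal I'=(1-1/n)\mathcal I$. For some fixed $\eta'>0$, eventually $\log m\le(1-2\eta')\mathcal I'$.

Estimate $e$ by the first index $\hat e$ whose value of $\imath$ at $s_\perp$ exceeds $(1-\eta')\mathcal I'$, or by $1$ if there is none. By (7), the true index fails this test with probability at most $e^{-\eta'^2\mathcal I'/4}$. For a wrong index $\mathbb Ee^{\imath}=1$, so some wrong index passes with probability at most $e^{-\eta'\mathcal I'}$.

The coordinates $\theta\cdot\nu_j$ are independent of $(e,\hat e)$. Averaging over the domains gives
$$\mathbb EV\le2\tau^2\,\mathbb P(\hat e\ne e)\le e^{-\Omega(\mathcal I)}.$$
Thus $(1+\kappa)V\to0$ in probability. Proposition 1 at $\phi_{\rm erm}$ and Lemma 3 complete the proof. ∎

## D PROOFS OF THEOREM 3 AND COROLLARY 1

**[Step 1.] Resampling the domain.** Put $w=\nu_e+\xi$. Let $e'$ be a conditionally independent copy of $e$ given $w$, and set $\Delta=\nu_e-\nu_{e'}$. Its law does not involve $\theta$. Half of $\mathbb E|\Delta|^2$ is the minimum mean-square error for $\nu_e$, so I-MMSE gives
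$$\mathbb E|\Delta|^2\le4I(e;w)\le4\log m.$$
Writing $\gamma_i=\gamma(\cdot-\nu_i)$, we also have
$$\mathbb P(e'=j\mid e=i)=\int\frac{\gamma_i\gamma_j}{\sum_l\gamma_l}\le\int\sqrt{\gamma_i\gamma_j}=\exp(-|\nu_i-\nu_j|^2/8). \tag{10}$$
Hence $\mathbb P(|\Delta|^2>d)\le m\exp(-d/8)$, and so $\mathbb E|\Delta|^4=O(\log^2m)$.

**[Step 2.] Hiding one direction.** Fix $\theta$ and condition on $s_\perp=w_\perp$. Let $\pi_i$ be the posterior of $e$, and let $p_i$ be the density of $\mathcal N(\theta\cdot\nu_i,1)$. Cauchy–Schwarz gives
$$\mathbb P(e=i,e'=j\mid s_\perp)=\pi_i\pi_j\int\frac{p_ip_j}{\sum_l\pi_lp_l}\ge\pi_i\pi_j\exp\big(-(\theta\cdot(\nu_i-\nu_j))^2/4\big).$$
Now $2V=\mathbb E\sum_{i,j}\pi_i\pi_j(\theta\cdot(\nu_i-\nu_j))^2$. With $\delta=\theta\cdot\Delta$, it follows that
$$2V\le\mathbb E[\delta^2e^{\delta^2/4}]\le\mathbb E\delta^2+\tfrac14\mathbb E[\delta^4e^{\delta^2/4}]. \tag{11}$$

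**[Step 3.] Averaging over directions.** Let $\theta$ be uniform. The even moments of a coordinate of $\theta$ are at most those of $\mathcal N(0,1/n)$. The set
$$\mathcal G=\{\theta:|\theta\cdot(\nu_i-\nu_j)|\le|\nu_i-\nu_j|/2\text{ for all }i,j\}$$
therefore has measure at least $1-2m^2e^{-n/8}$, which tends to one.

The first term on the right of (11) averages to at most $4\log m/n$. In the second term, the event $|\Delta|^2\le n$ contributes $O(\mathbb E|\Delta|^4/n^2)$, by the same moment comparison. On $\mathcal G$, inequality (10) bounds the remaining contribution by $m\sup_{d>n}d^2e^{-d/16}=o(1/n)$. Thus
$$\mathbb E_\theta[V\mathbf 1_{\mathcal G}]\le(2+o(1))\log m/n. \tag{12}$$

**[Step 4.] Conclusion.** By (12), every large sequence of sets contains directions with $V\le(2+o(1))\log m/n$. For these, Proposition 1 gives $\limsup J^*\le F(\omega)<\ell(b)$, and Lemma 3 excludes isolation.

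If $\omega=0$, then (12) and Markov's inequality give $(1+\kappa)V\to0$ on a large sequence of sets. Proposition 1 and Lemma 3 then give angle $\phi_{\rm erm}$. This proves Theorem 3. ∎

*Proof of Corollary 1.* Necessity follows by applying Theorem 3 along a subsequence on which $\kappa\log m/n$ has a finite limit.

For sufficiency, take random domains with $n\tau^2=\log(m/n)$. Then $\tau\to0$, $\kappa\tau^2\to\infty$, and $e^{2\mathcal I}\le m/n=o(m\tau^2)$. Apply Theorem 2(i) with uniform $\theta$. Fubini's theorem gives deterministic domains that work on a large sequence of sets.

For the last claim, take $\mathcal I=(1-\varepsilon)\log m$ with $\varepsilon\in(0,1)$. Condition (a) holds, and $J^*\to F((1-\varepsilon)\omega)$, again on a large sequence of sets. Since $F$ is 1-Lipschitz, this value approaches $F(\omega)$ as $\varepsilon\to0$. ∎
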